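# What Does a Doubly Stochastic Method Sample? Queues, Condensation and Momentum in Projected Ascent on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly stochastic methods handle a large number $m$ of constraints by sampling them from a learned distribution. In DSZOG (Shi et al., 2022), this distribution is trained by projected stochastic ascent on the simplex and is meant to concentrate on the most violated constraints. However, existing analyses only bound its error, and do not say which distribution is actually sampled. In this paper, we determine that distribution. For every vector of violations, batch size $B$ and momentum weight, the average iterate is approximately the vector of mean workloads of $m$ queues with a common service rate. Without momentum, it lies on a weighted logarithmic-barrier central path and undergoes a condensation transition at an explicit step size of order $B/m^2$. With momentum, we obtain an exact trade-off. If one constraint has $r$ times the penalty of all the others and the momentum remembers $\rho\log m$ epochs, then the best polynomially small step concentrates on it after $m^{\max\{1,\,2-\rho I(r)\}+o(1)}$ evaluations, for an explicit function $I$.

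## 1 Introduction

Sampling is the usual remedy when a problem has too many constraints to evaluate in every iteration (Clarkson et al., 2012; Cotter et al., 2016). Shi et al. (2022) brought this idea to gradient-free nonconvex optimization. Their method, DSZOG, keeps a distribution $p$ over the constraints and draws from it to update the model. To update $p$, it evaluates a uniform batch of constraints, takes an ascent step with momentum, and projects onto the simplex. Similar dual steps are used in distributionally robust federated learning (Mohri et al., 2019; Deng et al., 2020).

The known guarantees treat the sampling noise as an error, controlled by its variance (Table 1). However, this variance is of order $m^2/B$. For larger steps than about $B/m^2$, the standard bound says nothing, although the method still runs and still samples something. It is also unclear whether the factor $m^2$ is real, and how much momentum is needed to remove it.

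**Table 1.** Representative analyses of projected stochastic gradient steps.

| Reference | Momentum | Dependence on $m$ | Conclusion |
|---|---|---|---|
| Nemirovski et al. (2009) | No | Through the second moment | Upper bound on the gap |
| Shi et al. (2022) | Yes | Through the variance | Upper bound on the tracking error |
| Law et al. (2022) | No | In the constants | Exponential tail bound |
| Gao et al. (2024) | Yes | Through the variance | Stationarity rate |
| This paper | Yes | Explicit | Limit of the average iterate, sharp thresholds |

In this paper, we ask which distribution the dual step samples when $m$ is large. We show that the noise acts as a deterministic bias which can be computed. Let $v_j$ be the normalized penalty of constraint $j$, and let $\eta$ be the step size. Without momentum, constraint $j$ is sampled with average probability about

$$\frac{\eta m}{2B}\cdot\frac{v_j^2}{\theta-v_j},$$

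where $\theta$ makes these numbers sum to one.

**Contributions.**

1. We prove a non-asymptotic characterization of the average iterate. It holds for every starting point and momentum weight, and tolerates small arbitrary perturbations of the steps (Theorem 5.3).
2. We find the exact step size below which a positive share of the mass condenses on the most violated constraints, and we compute that share (Theorem 6.1). Far above this threshold, DSZOG can drift far from the penalty solution even when started there (Proposition 6.4).
3. We determine the exponent of $m$ in the cost of concentrating on a single worst constraint. It equals $2$ for any memory of $o(\log m)$ epochs, and then decreases linearly to $1$ (Theorem 6.3).

## 2 Related Works

### 2.1 Projected Stochastic Gradient Methods and Momentum

The bias of constant-step SGD is well understood for smooth, strongly convex, unconstrained problems (Dieuleveut et al., 2020). For constrained problems, the closest work is Law et al. (2022). They use queueing techniques to prove exponential concentration around sharp optima, and point out that one-dimensional projected SGD leads to Lindley's equation. Their bounds concern a fixed problem. In our regime the dimension grows, and a constant fraction of the mass stays away from the optimum.

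Gao et al. (2024) show that momentum removes the need for large batches in nonconvex composite optimization. Everett and Paquette (2026) derive high-dimensional phase diagrams for momentum with sparse updates in least squares and logistic regression. Our thresholds are instead caused by the projection. Multiplicative updates avoid the factor $m^2$ altogether (Clarkson et al., 2012), so our lower bounds concern the Euclidean step and not the underlying problem.

### 2.2 Queues and Condensation

We use the classical single-queue tools of Lindley (1952) and Kingman (1962; 1964). Condensation is known in closed queueing networks and disordered particle systems with product-form stationary laws (Malyshev and Yakovlev, 1996; Evans, 1996). Cancrini and Posta (2019) obtain a queueing limit over finite horizons for the related repeated balls-into-bins process. A link between stationary means and central paths is known for Gibbs distributions (Abernethy and Hazan, 2016).

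We use no formula for the stationary law of the iteration. Instead, we compare the iterates with queues driven by the same samples and then vary the service rates, in the manner of Minty (1962).

## 3 Preliminaries

### 3.1 Problem Setting

To minimize $f_0(w)$ subject to $f_j(w)\le0$ for $j\in[m]$, Shi et al. (2022) solve

$$\min_w\max_{p\in\Delta^m}\ f_0(w)+\beta\sum_jp_j\phi_j(w)-\frac\lambda2\|p\|^2,\qquad \phi_j=\max\{f_j,0\}^2,$$

where $\Delta^m$ is the probability simplex. Let $\mathcal M_t$, $t\in\mathbb Z$, be independent uniform subsets of $[m]$ of size $B<m$. The dual gradient is estimated by

$$\frac{\beta m}{B}\sum_{j\in\mathcal M_t}\phi_j(w)e_j-\lambda p.$$

These estimates enter a moving average with weight $b\in(0,1]$. The average is multiplied by a step size $\eta_p$ and added to $p$, and the result is projected onto $\Delta^m$. The case $b=1$ is their basic method.

Their full algorithm also rescales the step using the norm of the average, and mixes the new $p$ with the old one with a weight $a$. We take $a=1$, which their convergence theorem allows. The rescaling is discussed in Remark 3.2.

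### 3.2 Normalizing the Dual Step

Fix an infeasible $w$ and label the constraints so that $\phi_1(w)$ is largest. Define

$$v_j=\frac{\phi_j(w)}{\phi_1(w)},\qquad \eta=\eta_p\beta\phi_1(w),\qquad R=\frac mB,\qquad s=\eta R,\qquad \tau=\frac{1-b}{bR}.$$

An epoch lasts $R$ iterations. One sample of constraint $j$ adds total mass $sv_j$ before projection, and $\tau$ is the memory of the moving average in epochs. Put

$$X_{t,j}=R\,\mathbf 1\{j\in\mathcal M_t\},\qquad Y_{t,j}=\sum_{i\ge0}b(1-b)^iX_{t-i,j},\qquad g_{t,j}=v_jY_{t,j}.$$

We study the iteration and its average,

$$p_t=\mathcal P_{\Delta^m}(p_{t-1}+\eta z_t),\qquad \bar p=\frac1T\sum_{t=1}^Tp_t. \tag{1}$$

**Assumption 3.1.** For some $\zeta\in[0,1/2]$, we have $|z_{t,j}-g_{t,j}|\le\zeta(1+g_{t,j})$ for all $1\le t\le T$ and all $j$.

**Remark 3.2.** The errors may depend on the samples in any way. Up to a constant factor in $\zeta$, the assumption covers:

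- the regularizer, if $\lambda\le\zeta\beta\phi_1(w)$;
- a moving average started $b^{-1}\log(R/\zeta)$ iterations before time $1$;
- motion of $w$ that changes each $\phi_j$ by a factor within $1\pm\zeta$;
- the adaptive step size, whenever the norm of the moving average stays within a factor $1\pm\zeta$ of a constant.

We write $x(J)=\sum_{j\in J}x_j$, and $x_+$ for the coordinatewise positive part. The letters $c,C$ denote positive absolute constants.

## 4 Proposed Model

### 4.1 One Queue per Constraint

Projection onto the simplex subtracts a common amount from all coordinates and truncates at zero. Each coordinate is therefore a queue, with a random service rate that depends on all the others. Our model replaces this rate by a constant.

Dropping the index $j$, define for $r>1$

$$W_t(r)=\sup_{k\ge0}\sum_{i=0}^{k-1}(Y_{t-i}-r),\qquad Q(r)=\frac{\mathbb EW_0(r)}R.$$

The process $W_t$ is stationary and satisfies $W_t=(W_{t-1}+Y_t-r)_+$.

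**Lemma 4.1 (Workload of one queue).** Let $0<\alpha\le1$ and $r>1$.

(a) If $r\ge1+\alpha$, then $\mathbb E\exp(\alpha W_0(r)/(2R))\le2$.

(b) $Q$ is continuous and nonincreasing, and $Q((1+\alpha)r)\le Q(r)/(1+\alpha/2)$.

(c) For fixed $R$, $Q(r)$ is nonincreasing in $\tau$, and

$$\frac{1-r/R}{2(r-1)}-\tau\le Q(r)\le\frac1{2(r-1)}.$$

For a service rate $\vartheta>0$, define the predicted mass of constraint $j$ by

$$\pi_j(\vartheta)=s\,v_j\,Q(\vartheta/v_j).$$

We set $\pi_j=0$ if $v_j=0$, and $\pi_j=\infty$ if $\vartheta\le v_j$. Write $\pi_J=\sum_{j\in J}\pi_j$. By Lemma 4.1 there is a unique $\theta>1$ with

$$\pi_{[m]}(\theta)=1. \tag{2}$$

### 4.2 Short and Long Momentum

When $R$ is large and $\tau$ is small, Lemma 4.1(c) gives $\pi_j(\theta)\approx sv_j^2/(2(\theta-v_j))$. With equality, this is the optimality condition of

$$\max_{p\in\Delta^m}\ \sum_jv_jp_j+\frac s2\sum_jv_j^2\log p_j.$$

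Thus the step size acts as a barrier parameter. Long memory weakens the barrier exponentially. Define

$$I(r)=\sup_{u\in\mathbb R}\Big\{ur-\int_0^u\frac{e^x-1}x\,dx\Big\}.$$

This is the rate function of the Dickman distribution. It is continuous and strictly increasing on $[1,\infty)$, with $I(1)=0$ and $I(2)\approx0.72$.

**Lemma 4.2 (Workload under long memory).** Fix $r>1$. If $R\to\infty$ and $\tau\to\infty$, then $\tau^{-1}\log Q(r)\to-I(r)$.

## 5 Convergence Analysis

In this section, we show that the model predicts $\bar p$. All proofs are in the appendix.

### 5.1 Comparison with the Queues

Adding a constant to all coordinates does not change the projection. We may therefore replace $z_t$ by $z_t'=z_t+\zeta\mathbf 1\ge0$ and write

$$p_t=\big(p_{t-1}+\eta(z_t'-\Theta_t\mathbf 1)\big)_+,\qquad \Theta_t\ge0.$$

Let $\hat\theta=T^{-1}\sum_{t=1}^T\Theta_t$.

**Lemma 5.1 (Descent in the distance to the queues).** Let $\vartheta\in\mathbb R_+^m$ and $q_t=(q_{t-1}+\eta(g_t-\vartheta))_+$. Under Assumption 3.1,

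$$\frac{\|p_t-q_t\|^2-\|p_{t-1}-q_{t-1}\|^2}{2\eta}\le\langle\vartheta-\Theta_t\mathbf 1,\,p_t-q_t\rangle+\zeta\big(2+\langle g_t,p_t+q_t\rangle\big).$$

No variance term appears, because both sequences receive the same noise. For $\delta\in(0,1)$, let $\Lambda=\log(2mT/\delta)$.

**Lemma 5.2 (Variational inequality for the average).** Let $\alpha,\xi\in(0,1/2]$. Suppose Assumption 3.1 holds and

$$\zeta\le\xi,\qquad \eta T\ge1/\xi,\qquad s\le c\alpha\xi^2/\Lambda^2.$$

Fix a positive vector $\vartheta$ that takes at most two values and satisfies $(1+\alpha)v_j\le\vartheta_j\le2\theta$. Put $u_j=\pi_j(\vartheta_j)$, and suppose $u([m])\le2$. Then, with probability at least $1-\delta/4$,

$$\langle\vartheta-\hat\theta\mathbf 1,\ \bar p-u\rangle\ge-C\xi(\theta+\hat\theta).$$

### 5.2 The Sampled Distribution

Choosing $\vartheta$ slightly above or below $\theta$ on a set $J$ gives our main result.

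**Theorem 5.3.** Let $\gamma\in(0,1/2]$ and $\delta\in(0,1)$, and suppose

$$\zeta\le c\gamma^4,\qquad \eta T\ge C\gamma^{-4},\qquad s\le c\gamma^{10}/\Lambda^2.$$

Fix $J\subseteq[m]$. With probability at least $1-\delta$ over the sets $\mathcal M_t$, for every $p_0\in\Delta^m$ and every sequence $z_t$ satisfying Assumption 3.1,

$$\pi_J\big((1+\gamma)\theta\big)-\gamma\ \le\ \bar p(J)\ \le\ \pi_J\big((1-\gamma)\theta\big)+\gamma.$$

**Remark 5.4.** For fixed accuracy and polynomially long runs, the theorem allows $s$ of order $1/\log^2m$. The standard variance bound needs $s\sum_jv_j^2\lesssim1$, which is typically $s\lesssim1/m$.

The theorem also extends to runs of any length. Suppose Assumption 3.1 holds almost surely and the hypotheses hold for a length $T_0$ with $\delta=\gamma$. Cut the run into blocks of length $T_0$ and apply the theorem to each. Convexity of the distance gives, for every $T$,

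$$\mathbb E\,\operatorname{dist}\Big(\bar p(J),\ \big[\pi_J((1+\gamma)\theta),\ \pi_J((1-\gamma)\theta)\big]\Big)\le2\gamma+\frac{T_0}T. \tag{3}$$

## 6 Applications

In Sections 6.1 and 6.2, we let $m\to\infty$ and $R\to\infty$, and Assumption 3.1 holds almost surely with $\zeta\to0$.

### 6.1 Condensation on the Most Violated Constraints

Suppose the empirical distribution of $v_1,\dots,v_m$ converges weakly to a law $\nu\ne\delta_0$. Define

$$\kappa_c=2\Big/\int\frac{x^2}{1-x}\,\nu(dx),$$

with $\kappa_c=0$ if the integral diverges.

**Theorem 6.1.** Suppose $\tau\to0$, $\eta T\to\infty$ and $\eta m^2/B\to\kappa\in(0,\infty)$. Then $\sum_j\bar p_j\delta_{v_j}$ converges weakly, in probability, to

$$\frac{\kappa x^2}{2(\theta_\infty-x)}\,\nu(dx)+\Big(1-\frac\kappa{\kappa_c}\Big)_+\delta_1.$$

If $\kappa\le\kappa_c$, then $\theta_\infty=1$. Otherwise the second term vanishes, and $\theta_\infty>1$ is the unique value giving total mass one.

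**Remark 6.2.** For $\kappa\le\kappa_c$, the gap $1-\langle v,\bar p\rangle$ tends to $\frac\kappa2\int x^2\,d\nu$. This is exactly the limit of the term $\frac\eta2\mathbb E\|g_t\|^2$ in the classical bound for $b=1$. That bound is therefore attained, with its constant, for every profile below the threshold. As $\kappa\to\infty$, the limit law tends to the one proportional to $x^2\nu(dx)$. Constraints are then sampled in proportion to the fourth power of their violation.

### 6.2 The Cost of Finding the Worst Constraint

Fix $r>1$, let $v=(1,1/r,\dots,1/r)$, and let $p_0$ be uniform. Let $T_1$ be the least integer such that $\mathbb E\bar p_1\ge1/2$ for every $T\ge T_1$. The cost $N=BT_1$ is the corresponding number of constraint evaluations.

**Theorem 6.3.** Suppose $\tau/\log m\to\rho\in[0,\infty)$ and $s=m^{-\omega}$ with $\omega>0$ fixed.

1. If $\omega<1-\rho I(r)$, then $\bar p_1\to0$ in probability whenever $\eta T\to\infty$, and $N=\infty$ for large $m$.
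2. If $\omega>1-\rho I(r)$, then $\bar p_1\to1$ in probability whenever $\eta T\to\infty$, and $N=\Theta(m^{1+\omega})$.

Hence the infimum of the cost exponents achieved by these step sizes is $\max\{1,\,2-\rho I(r)\}$.

In particular, a constant momentum weight leaves the exponent at $2$. Nearly linear cost requires $(1/I(r)-o(1))\log m$ epochs of memory, and $(\log m)/I(r)$ epochs suffice. Starting the moving average as in Remark 3.2, with $\zeta=1/m$, adds only $O(m\log^2m)$ evaluations.

### 6.3 The Effect on the Primal Iterates

We finally let $w$ move. For $w=(x,y)$, consider minimizing $-x-y$ subject to $x\le0$ and $m-1$ copies of $y\le0$. With $\beta=1$ and $\lambda=0$, the penalty problem is solved by $w=(1,1)$.

Run basic DSZOG from this point. It uses $b=1$, draws constraints from $p_t$, and takes primal steps of size $\eta_w$ along the Gaussian two-point estimator with radius $\mu$.

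**Proposition 6.4.** Fix $\kappa\ge1600$, let $B=o(m)$, and take $\eta_p=\kappa B/m^2$. Put

$$A=\frac{\sqrt\kappa}{20}=\frac m{20}\sqrt{\frac{\eta_p}B}.$$

For every large $m$ and all sufficiently small $\mu$ and $\eta_w$, with probability at least $0.9$, one of the first $\lceil2A/\eta_w\rceil$ iterates violates a constraint by more than $A$.

Thus a smaller primal step does not repair the bias of the dual step.

## 7 Conclusion

In this paper, we identified the distribution sampled by projected stochastic ascent on a large simplex. The characterization yields an implicit logarithmic barrier, a condensation threshold, and an exact trade-off between momentum and cost.

We have not optimized the powers of $\gamma$. Our results do not cover mixing weights $a<1$, steps with $s$ of constant order, or adaptive step sizes that fluctuate by constant factors. They also do not say how the condensed mass is divided among nearly tied constraints.

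## A Detailed Proofs

### A.1 Proof of Lemma 4.1

Superscripts indicate the momentum weight. For $b'<b$, comparing coefficients gives

$$Y_t^{(b')}=\frac{b'}bY_t^{(b)}+\frac{b'(b-b')}b\sum_{i\ge1}(1-b')^{i-1}Y_{t-i}^{(b)}.$$

The coefficients $\ell_i$ on the right are nonnegative and sum to one. A supremum of linear functions is convex, so

$$W_t^{(b')}\le\sum_{i\ge0}\ell_iW_{t-i}^{(b)}. \tag{4}$$

**(a)** First let $b=1$. Since $e^\alpha-1\le\alpha+\alpha^2\le\alpha r$,

$$\mathbb Ee^{\alpha(X_t-r)/R}\le\exp\Big(\frac{e^\alpha-1-\alpha r}R\Big)\le1.$$

The maximal inequality for nonnegative supermartingales gives $\Pr(W_0>Ry)\le e^{-\alpha y}$. Integrating proves the claim. For general $b$, use (4) and Jensen's inequality.

**(b)** The function $Q$ is finite, convex and nonincreasing on $(1,\infty)$, and hence continuous.

Let $r'=(1+\alpha)r$ and write $W_t=W_t(r')$. Let $\sigma$ be the least $k\ge0$ with $W_{-k}=0$. It is finite, because the sums defining $W_0$ tend to $-\infty$ and $W_{-k}=0$ at any maximizing $k$. The recursion gives $W_0=\sum_{i<\sigma}(Y_{-i}-r')$, and therefore

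$$W_0(r)\ge W_0+(r'-r)\sigma.$$

The workload falls by at most $r'$ per step. By stationarity,

$$\mathbb E\sigma=\sum_{k\ge1}\Pr(W_0,\dots,W_{k-1}>0)\ge\sum_{k\ge1}\Pr\big(W_0>(k-1)r'\big)\ge\frac{\mathbb EW_0}{r'}.$$

Since $(r'-r)/r'\ge\alpha/2$, the claim follows.

**(c)** Monotonicity in $\tau$ follows from (4).

For $b=1$, write $W_1-U=W_0+X_1-r$, where $0\le U\le r$ and $UW_1=0$. The variable $X_1$ is independent of $W_0$, with mean $1$ and variance $R-1$. Taking first and second moments gives $\mathbb EU=r-1$ and

$$2(r-1)\mathbb EW_0=R-1+(r-1)^2-\mathbb EU^2.$$

Since $(r-1)^2\le\mathbb EU^2\le r(r-1)$, the right side lies in $[R-r,\,R-1]$. This proves both bounds for $b=1$, and the upper bound for all $b$.

For general $b$, we have $X_t=Y_t+R\tau(Y_t-Y_{t-1})$. Summing over $t$ shows that $W_0^{(b)}\ge W_0^{(1)}-R\tau Y_0$. Taking expectations gives the lower bound. ∎

### A.2 Proof of Lemma 4.2

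We have $\tau Rb=1-b$ and $b\to0$. For fixed $u$, independence over time gives

$$\frac1\tau\log\mathbb Ee^{u\tau Y_0}=\frac1\tau\sum_{i\ge1}\log\Big(1+\frac{e^{u(1-b)^i}-1}R\Big)\longrightarrow\int_0^u\frac{e^x-1}x\,dx. \tag{5}$$

Indeed, replacing each $\log(1+y)$ by $y$ has a relative error that tends to zero uniformly. What remains is $1/(1-b)$ times a Riemann sum with nodes $u(1-b)^i$.

The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Y_0$ satisfies a large deviation principle with speed $\tau$ and rate $I$. In particular, $\tau^{-1}\log\Pr(Y_0>r')\to-I(r')$ for $r'>1$.

*Lower bound.* Fix $r'>r$ and let $k=\lceil R\rceil$. We have $Y_{t+1}\ge(1-b)Y_t$ and $bk\to0$. So, eventually, $Y_{1-k}>r'$ implies $Y_{-i}\ge(r+r')/2$ for all $0\le i<k$. Thus

$$Q(r)\ge\frac{r'-r}2\Pr(Y_0>r').$$

Now let $r'\downarrow r$.

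*Upper bound.* Let $r_0=(1+r)/2$ and $k=\lceil\tau^2R\rceil$. Separating the sums of length below $k$ from the others gives

$$W_0(r)\le\sum_{i<k}(Y_{-i}-r)_++\big(W_0(r_0)-k(r-r_0)\big)_+.$$

By Lemma 4.1(a), the last term has mean at most $Re^{-\Omega(\tau^2)}$. For the first term, let $u>0$ be the maximizer in the definition of $I(r)$. Using $y_+\le e^{u\tau y}/(u\tau)$ and (5), its mean is at most $ke^{-\tau I(r)+o(\tau)}$. Dividing by $R$ finishes the proof. ∎

### A.3 Proof of Lemma 5.1

Let $d_t=p_t-q_t$. For all vectors $x,y$ we have $\|x_+-y_+\|^2\le\langle x-y,x_+-y_+\rangle$. Hence

$$\|d_t\|^2\le\langle d_{t-1},d_t\rangle+\eta\langle\vartheta-\Theta_t\mathbf 1,d_t\rangle+\eta\langle z_t'-g_t,d_t\rangle.$$

The first term on the right is at most $(\|d_{t-1}\|^2+\|d_t\|^2)/2$. Assumption 3.1 gives

$$-\zeta g_t\le z_t'-g_t\le\zeta g_t+2\zeta\mathbf 1.$$

Since $p_t\in\Delta^m$ and $q_t\ge0$, the last inner product is at most $\zeta(2+\langle g_t,p_t+q_t\rangle)$. ∎

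### A.4 Proof of Lemma 5.2

Let $W_{t,j}$ be the workload driven by $Y_{\cdot,j}$. Set $q_{t,j}=\eta v_jW_{t,j}(\vartheta_j/v_j)$, or $0$ if $v_j=0$. This sequence satisfies the recursion in Lemma 5.1 and has mean $u$. By Lemma 4.1(a), $\mathbb E\exp(\alpha q_{t,j}/(2s))\le2$.

*Concentration.* Let $K=C_1s\Lambda/\alpha$, with $C_1$ a large absolute constant. Then

$$\Pr(q_{t,j}>K)\le2e^{-C_1\Lambda/2},\qquad \mathbb E(q_{t,j}-K)_+\le\frac{4s}\alpha e^{-C_1\Lambda/2}.$$

So truncation at $K$ changes the total mean by at most $\xi/2$. With probability at least $1-\delta/8$, it changes no $q_{t,j}$ with $0\le t\le T$.

The indicators of a uniform $B$-subset are negatively associated. Negative association is preserved by independent unions and by taking nondecreasing functions of disjoint groups of variables (Joag-Dev and Proschan, 1983). Each $\min\{q_{t,j},K\}$ is a bounded limit of nondecreasing functions of finitely many $X_{\cdot,j}$. These variables are therefore negatively associated for fixed $t$, and Chernoff bounds apply as in the independent case (Dubhashi and Ranjan, 1998).

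Any sum of them has terms in $[0,K]$ and mean at most $2$. It deviates from its mean by more than $\xi/2$ with probability at most $2e^{-c\xi^2/K}$. By the hypothesis on $s$ and a union bound, with probability at least $1-\delta/4$,

$$|q_t(J)-u(J)|\le\xi$$

for all $0\le t\le T$ and each level set $J$ of $\vartheta$. This event involves neither $p_0$ nor $z_t$. On it,

$$\|q_t\|_1\le3,\qquad |\langle\vartheta-\Theta_t\mathbf 1,q_t-u\rangle|\le2\xi(2\theta+\Theta_t). \tag{6}$$

*The perturbation term.* If $x,h,k\ge0$ are numbers and $x'=(x+\eta(h-k))_+$, then

$$\eta hx'\le\eta k(x+x')+x'^2-x^2.$$

For $x'>0$, this follows from $x'^2-x^2=\eta(h-k)(x+x')$. For $x'=0$, it follows from $x\le\eta k$.

Apply this inequality to every coordinate of $p_t$ and of $q_t$, and sum over $t$. Using $g_t\le2z_t'$ and (6), we obtain

$$\frac1T\sum_t\langle g_t,p_t\rangle\le4\hat\theta+\frac2{\eta T},\qquad \frac1T\sum_t\langle g_t,q_t\rangle\le12\theta+\frac9{\eta T}.$$

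*Conclusion.* Average Lemma 5.1 over $t$, using these two bounds, $\|p_0-q_0\|\le4$ and $\theta>1$. Then replace $q_t$ by $u$ using (6). This gives

$$\frac1T\sum_t\langle\vartheta-\Theta_t\mathbf 1,p_t-u\rangle\ge-C\xi(\theta+\hat\theta).$$

Since $\langle\mathbf 1,p_t-u\rangle$ does not depend on $t$, the left side equals $\langle\vartheta-\hat\theta\mathbf 1,\bar p-u\rangle$. ∎

### A.5 Proof of Theorem 5.3

Let $\alpha=\gamma^2/14$ and $\theta_0=(1+\alpha)\theta$. Let $\xi=c_1\alpha^2$, with $c_1$ a small absolute constant. The hypotheses imply the conditions on $\zeta$, $T$ and $s$ in Lemma 5.2. We use at most four events. Each has probability at least $1-\delta/4$ and depends only on the samples.

*Step 1: $\hat\theta\le(1+2\alpha)\theta$.* Take $\vartheta=\theta_0\mathbf 1$. By (2) and Lemma 4.1(b), $u([m])\le1-\alpha/3$. Lemma 5.2 gives

$$\hat\theta-\theta_0\le\frac{3C\xi}\alpha(\theta+\hat\theta)\le\frac\alpha4(\theta+\hat\theta),$$

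which implies the claim. In particular, $\theta+\hat\theta\le3\theta$.

*Step 2: $\hat\theta\ge(1-5\alpha)\theta$.* Suppose first that $\theta\ge(1+\alpha)^2$. By Lemma 4.1(b), some $\theta_1\in[\theta/(1+\alpha),\theta]$ satisfies $\pi_{[m]}(\theta_1)=1+\alpha/2$. Lemma 5.2 applies to $\vartheta=\theta_1\mathbf 1$ and gives

$$\hat\theta\ge\theta_1-6C\xi\theta/\alpha\ge(1-2\alpha)\theta.$$

Now suppose that $\theta<(1+\alpha)^2$. Summing $p_{t,1}-p_{t-1,1}\ge\eta(z_{t,1}'-\Theta_t)$ over $t$ gives

$$\hat\theta\ge(1-\zeta)\bar Y-\xi,\qquad \bar Y=\frac1T\sum_{t=1}^TY_{t,1}.$$

The variable $\bar Y$ is a convex combination of averages of $T$ independent copies of $X_{0,1}$. By Jensen's inequality, the Chernoff bound for one such average applies to it. Since $T/R\ge1/s$,

$$\Pr(\bar Y<1-\alpha)\le e^{-\alpha^2T/(2R)}\le\delta/4.$$

Outside this event, $\hat\theta\ge1-3\alpha\ge(1-5\alpha)\theta$.

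*Step 3: the mass of $J$.* Steps 1 and 2 give $|\hat\theta-\theta_0|\le6\alpha\theta$. Let $\vartheta$ equal $\theta'$ on $J$ and $\theta_0$ elsewhere. Then

$$\langle\vartheta-\hat\theta\mathbf 1,\bar p-u\rangle=(\theta'-\theta_0)\big(\bar p(J)-\pi_J(\theta')\big)+(\theta_0-\hat\theta)\big(1-u([m])\big).$$

Whenever Lemma 5.2 applies, we have $|1-u([m])|\le1$, and so

$$(\theta'-\theta_0)\big(\bar p(J)-\pi_J(\theta')\big)\ge-7\alpha\theta=-\gamma^2\theta/2. \tag{7}$$

For the lower bound, take $\theta'=(1+\gamma)\theta$. Then $u([m])\le1$ and $\theta'-\theta_0\ge\gamma\theta/2$, so (7) gives the claim.

For the upper bound, we may assume $\pi_J((1-\gamma)\theta)\le1$. In particular, $v_j<(1-\gamma)\theta$ on $J$. Take $\theta'=(1+\alpha)(1-\gamma)\theta$. Then $\theta'\ge(1+\alpha)v_j$ on $J$ and $u([m])\le2$, so Lemma 5.2 applies. Since $\theta_0-\theta'\ge\gamma\theta$, inequality (7) gives

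$$\bar p(J)\le\pi_J(\theta')+\gamma\le\pi_J((1-\gamma)\theta)+\gamma.\qquad∎$$

### A.6 Proof of Theorem 6.1

Note that $sm\to\kappa$, and put $h(\vartheta,x)=\kappa x^2/(2(\vartheta-x))$. Fix $x_0<\vartheta$. By Lemma 4.1(c),

$$m\pi_j(\vartheta)-h(\vartheta,v_j)\to0\quad\text{uniformly over } j\text{ with }v_j\le x_0. \tag{8}$$

For $\vartheta>1$, it follows that $\pi_{[m]}(\vartheta)\to\int h(\vartheta,x)\,d\nu$. As $\vartheta$ ranges over $(1,\infty)$, this limit decreases continuously and strictly from $\kappa/\kappa_c$ to $0$. Hence $\theta\to\theta_\infty$.

Let $x_0<1$ be a continuity point of $\nu$, and let $J=\{j:v_j\le x_0\}$. For fixed $\gamma$, the length $T_0=\lceil C\gamma^{-4}/\eta\rceil$ is polynomial in $m$ and is $o(T)$. Thus (3) applies for large $m$. Let $m\to\infty$ and then $\gamma\to0$. By (8) and the monotonicity of $\pi_J$,

$$\bar p(J)\to\int_{[0,x_0]}h(\theta_\infty,x)\,d\nu\quad\text{in probability}.$$

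All the measures are probability measures on $[0,1]$, so these limits determine the weak limit. The remaining mass, $(1-\kappa/\kappa_c)_+$, lies at $1$. ∎

### A.7 Proof of Theorem 6.3

For fixed $r'>1$, we have $Q(r')=m^{-\rho I(r')+o(1)}$. For $\rho>0$, this is Lemma 4.2. For $\rho=0$, the upper bound is Lemma 4.1(c). The lower bound follows by comparing with memory $\epsilon\log m$ and letting $\epsilon\to0$.

Let $J=\{2,\dots,m\}$. For fixed $\vartheta>1/r$, it follows that

$$\pi_J(\vartheta)=m^{1-\omega-\rho I(r\vartheta)+o(1)}. \tag{9}$$

As in A.6, inequality (3) applies for every fixed $\gamma$ and large $m$, with $T_0=O(1/\eta)$.

*Case 1.* By continuity of $I$, the quantity (9) diverges for some $\vartheta>1$. Hence $\theta>\vartheta$ for large $m$. For any small $\gamma$ with $(1-\gamma)\vartheta>1$, Lemma 4.1(c) gives $\pi_1((1-\gamma)\theta)=O(s)$. By (3),

$$\mathbb E\bar p_1\le o(1)+2\gamma+T_0/T,$$

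where the $o(1)$ term does not depend on $T$. Both claims follow.

*Case 2.* For small $\gamma$, the quantity (9) tends to zero at $\vartheta=1-\gamma$. Since $\theta>1$, inequality (3) gives

$$\mathbb E(1-\bar p_1)\le o(1)+2\gamma+T_0/T.$$

This proves the convergence and shows that $T_1=O(1/\eta)$.

Conversely, for every $\omega$, the inequality $\Theta_t\ge0$ gives $p_{t,1}\le p_{t-1,1}+\eta z_{t,1}'$. Therefore $\mathbb E\bar p_1\le1/m+(1+3\zeta)\eta T$, and so $T_1=\Omega(1/\eta)$. Finally, $B/\eta=m/s=m^{1+\omega}$. ∎

### A.8 Proof of Proposition 6.4

Give the constraint $x\le0$ the index $1$. Define

$$\mathcal D=[1/2,A]\times[1/3,A],\qquad T=\lceil2A/\eta_w\rceil,\qquad \gamma=\frac1{48A^2}.$$

Stop the process at time $T$ or when it first leaves $\mathcal D$.

*The primal step.* In $\mathcal D$, for $\mu\le1$, the estimator has a bounded second moment. Its mean is the gradient of the Gaussian smoothing. Thus the conditional mean of the increment of $(x,y)$ is $\eta_w$ times

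$$\big(1-2xp_{t,1},\ \ 1-2y(1-p_{t,1})\big),$$

with an error of at most $2\mu\eta_w$ in each coordinate. For fixed $m$ and $\eta_w\to0$, Doob's inequality shows that the accumulated noise is uniformly $o(1)$ with probability tending to one. On that event, every individual step is also $o(1)$.

*The dual step.* Fix $(x,y)\in\mathcal D$ and normalize by $V=\max\{x^2,y^2\}\le A^2$. Then $s=\kappa V/m$. By Lemma 4.1(c), uniformly over $\mathcal D$,

$$\pi_{\{2,\dots,m\}}(2)\ge(1-o(1))\frac{\kappa y^4}{4V}\ge(1-o(1))\frac{400}{324}.$$

So for large $m$ we have $\theta>2$, and hence $\pi_1((1-\gamma)\theta)\le s\le\gamma$.

Choose a block length $T_0$, independent of $\eta_w$, that satisfies the hypotheses of Theorem 5.3 throughout $\mathcal D$ with $\delta=\gamma/20$. Apply the theorem to each block, conditionally on the past, with $v$ evaluated at the start of the block. Since $b=1$, the steps do not involve earlier batches, so those batches may be replaced by independent copies when the comparison queues are built. For small $\eta_w$, the penalties change by a factor $1+o(1)$ within each completed block. Thus Assumption 3.1 holds there.

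Each block therefore has $\bar p_1\le2\gamma$, except on an event of conditional probability at most $\gamma/20$. By Markov's inequality, with probability at least $0.95$, at most $\gamma T/T_0$ blocks are exceptional. In that case, $\sum_tp_{t,1}\le3\gamma T+T_0+1$ up to the stopping time.

*The exit.* For small $\mu$ and $\eta_w$, all these events hold with probability at least $0.9$. Up to the stopping time, they give

$$x_t\ge1+\eta_wt-12A^2\gamma-4A\mu-o(1)\ge0.7+\eta_wt.$$

Hence the process leaves $\mathcal D$ by time $T$, and does not leave through $x<1/2$. Whenever $y\le1/2$, the drift of $y$ is at least $-2\mu\eta_w$, so it does not leave through $y<1/3$ either. It must leave with $x>A$ or $y>A$. ∎
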